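# When Are the Pitfalls of Imitation Learning Generic? A Spectral Threshold for Compounding Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz, Pfrommer and Jadbabaie constructed stable control systems on which every smooth imitator suffers exponential compounding error. Their construction is finely tuned: the closed loop is singular, and the demonstrations lie exactly in a hyperplane. We determine how far such a lower bound extends to systems that nobody has tuned.

Take a generic smooth plant and expert, stable in open and closed loop, with closed-loop eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$. Start $n$ demonstrations on a generic $k$-dimensional surface. Let the learner know everything except a $C^s$ calibration of its sensors and actuators.

If $|\lambda_d|<|\lambda_k|^s$ and the surface is small, then **every algorithm** returning a smooth Markov policy, with or without additive noise, has worst-case execution error $\Omega(\min\{2^Hn^{-s/k},1\})$ at large horizons $H$. Training error $O(n^{-s/k})$ is nevertheless attainable. The same holds for surfaces of any size when $|\lambda_d|<|\lambda_{2k+1}|^s$. Conversely, if $|\lambda_d|>|\lambda_k|^s$, then **every $C^s$ policy** with small training error has execution error of the same order, uniformly in $H$.

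## 1 Introduction

In imitation learning (IL), a learner fits a policy to expert demonstrations and then runs it for $H$ steps. Its mistakes change the states it visits, so its execution error can far exceed its error on expert data. This is the **compounding error problem**.

Simchowitz, Pfrommer and Jadbabaie [SPJ25] showed that, with continuous actions, the ratio of the two errors can be exponential in $H$. This happens even when both the plant and the expert's closed loop are exponentially stable. Their bound covers every algorithm that returns a *simple* policy, meaning a smooth function of the state plus state-independent noise.

Their hard systems are special. The expert cancels one state coordinate in a single step, and no demonstration excites that coordinate. A slight perturbation of the initial distribution destroys this structure. Since the demonstrations are noiseless, one might expect it to destroy the lower bound too. This raises a question:

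> *Is exponential compounding error confined to engineered examples, or does it occur in typical stable systems? If it does, in which ones?*

### 1.1 Contributions

Let the initial state have $k$ degrees of freedom, and let $\lambda_1,\dots,\lambda_d$ be the closed-loop eigenvalues at the equilibrium, in order of decreasing modulus. The answer is governed by the **critical smoothness**
$$s_\star:=\frac{\log|\lambda_d|}{\log|\lambda_k|}.$$
We fix an arbitrary nondegenerate plant and expert. The only unknowns are a $C^s$ change of the observed coordinates and a small $C^s$ offset in the actions.

**Contribution 1.** A separation of time scales makes almost every such problem hard.

**Informal Version of Theorem 1.** *If $s<s_\star$, then for almost every small surface of initial states, all simple algorithms suffer exponential compounding error. Under a larger spectral gap, the surface can have any size.*

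The result already applies with two states and one input.

**Contribution 2.** The threshold cannot be improved.

**Informal Version of Theorem 2.** *If $s>s_\star$, then for almost every surface of initial states, behavior cloning with $C^s$ policies amplifies errors by a factor independent of $H$.*

Here the initial states may lie on a single curve. In [SPJ25], smoothness of the policy is part of the obstruction. Theorem 2 shows that, generically, **enough smoothness removes the obstruction**, provided the expert shares it.

### 1.2 Proof Intuition

Near the equilibrium, $t$ steps of the expert shrink the initial surface to a patch of width about $|\lambda_k|^t$ in its narrowest direction. The patch bends into the fastest direction by about $|\lambda_d|^t$. Viewed as a graph, it has $s$-th derivatives of order $(|\lambda_d|/|\lambda_k|^s)^t$.

If these derivatives decay, all the patches fit inside one $C^s$ hypersurface. We shear the sensor coordinates in two opposite directions while fixing that hypersurface. The two resulting systems produce identical data, and any smooth policy that follows the expert destabilizes one of them.

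If the derivatives grow, the patches bend too sharply to fit in such a hypersurface. A $C^s$ policy that matches the expert's actions must then match its Jacobian at the equilibrium, and so inherits its stability.

### 1.3 Related Work

For discrete actions, compounding is polynomial in the horizon [RB10]. We build on the exponential lower bound of [SPJ25] and borrow three of its devices: two indistinguishable systems, a regression problem whose effect is cancelled in the dynamics, and a coupling of the policy noise. The positive result for simple policies in [SPJ25] requires the states to have well-spread densities. Our state distributions are singular when $k<d$.

Later work largely changes the policy class or the data. Zhang et al. [ZPP+25] give guarantees for action chunking and noise injection. Lazzati et al. [LSC+26] exhibit a Markov policy with exponential error and analyze delayed policies. Cao and Xie [CX26] study quantized actions, and Seo [Seo26] studies how controller gains amplify independent action errors. To our knowledge, no earlier result decides whether the lower bound of [SPJ25] holds for generic systems.

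That matching the expert's Jacobian prevents compounding is the idea of TaSIL [PZTM22], where derivatives are supplied as labels. We show when action labels alone force the match. Which derivatives are determined by a function's values on a closed set is a classical question [Gla58].

The ratio $s_\star$ is known in dynamical systems as a *spectral quotient*. It is the order of smoothness above which a slow invariant manifold is unique [CFL03, HP16]. Our hypersurface uses the familiar non-uniqueness below that order. The new point is that this quotient is the threshold for imitation. We also use Sternberg's linearization theorem [Ste57] and the notion of "almost every map" from embedding theory [SYC91].

### 1.4 Organization

Section 2 gives the setting and Section 3 the results. Section 4 proves the geometric facts behind them, and Section 5 discusses limitations. The appendices contain all remaining proofs.

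## 2 Preliminaries

We use the model of [SPJ25], with time indexed by $t=0,\dots,H-1$. An instance consists of dynamics $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$, and a deterministic expert $\pi^\star$. The learner receives $n$ independent expert trajectories of length $H$ with $x_0\sim D$, and returns a policy $\hat\pi$.

For a map $\varphi$, write $[\varphi]_s:=\max_{1\le j\le s}\sup\|D^j\varphi\|_{\rm op}$ and $\|\varphi\|_{C^s}:=\max\{\sup\|\varphi\|,[\varphi]_s\}$. Fix integers $s\ge2$ and $1\le k\le d$, and set $\epsilon_n:=n^{-s/k}$.

### 2.1 Compounding Error

A *cost* is a sum $\sum_{t<H}\tilde c(x_t,u_t)$, where $\tilde c$ is $1$-Lipschitz with values in $[0,1]$. The execution error $\mathsf R_{\rm cost}$ is the learner's expected cost minus the expert's. Starting both from the same state, define also
$$\mathsf R_{\rm traj}:=\mathbb E\sum_{t<H}\min\{1,\|x_t-x_t^\star\|+\|u_t-u_t^\star\|\},\qquad \mathsf R_{\rm expert}:=\sum_{t<H}\big(\mathbb E\|\hat\pi(x_t^\star)-u_t^\star\|^2\big)^{1/2}.$$
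Every cost satisfies $\mathsf R_{\rm cost}\le\mathsf R_{\rm traj}$. We prove lower bounds on $\mathsf R_{\rm cost}$ and upper bounds on $\mathsf R_{\rm traj}$.

A policy is **$(L,M)$-simple** if $u_t=\bar\pi(x_t)+\zeta_t$, where $\bar\pi$ is $C^2$ with $\|D\bar\pi\|\le L$ and $\|D^2\bar\pi\|\le M$, and the $\zeta_t$ are i.i.d. and independent of $x_0$. A possibly randomized algorithm is $(L,M)$-simple if it always returns such a policy.

### 2.2 Stability and Nondegeneracy

Dynamics $f$ are $(C_0,\rho)$-**E-IISS** (exponentially incrementally input-to-state stable), for $C_0\ge1>\rho$, if any two trajectories satisfy
$$\|x_t-x_t'\|\le C_0\rho^t\|x_0-x_0'\|+\sum_{j<t}C_0\rho^{t-1-j}\|u_j-u_j'\|.$$
A pair $(\pi,f)$ is E-IISS if $(x,u)\mapsto f(x,\pi(x)+u)$ is.

A **reference system** is a pair $(\pi_0,f_0)$ of $C^\infty$ maps with bounded derivatives of every positive order. We require $\pi_0(0)=0$ and $f_0(0,0)=0$, and that both $f_0$ and $(\pi_0,f_0)$ be $(C_0,\rho)$-E-IISS. Put
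$$F(z):=f_0(z,\pi_0(z)),\quad A:=\partial_zf_0(0,0),\quad B:=\partial_uf_0(0,0),\quad K:=D\pi_0(0),\quad \Lambda:=A+BK.$$
Order the eigenvalues of $\Lambda$ so that $1>|\lambda_1|\ge\dots\ge|\lambda_d|$. Let $P_i$ be the real spectral projector for $\{\lambda_i,\bar\lambda_i\}$.

**Definition 2.1.** The reference system is **nondegenerate** if:

- **(N1)** $DF(z)$ is invertible for every $z$.
- **(N2)** The eigenvalues are simple, only conjugate pairs share a modulus, and $\lambda_i\ne\prod_j\lambda_j^{\beta_j}$ for every $i$ and every multi-index $\beta$ with $|\beta|\ge2$.
- **(N3)** $P_dBKP_1\ne0$.

Condition (N1) holds for a Lipschitz differential equation sampled at a sufficiently high rate. Condition (N3) says that the expert's response to the slowest mode acts on the fastest one. Among triples $(\Lambda,B,K)$ with $\Lambda$ stable and invertible, (N2) and (N3) hold on an open set of full measure.

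### 2.3 Initial States and Unknown Calibration

Let $\gamma:\mathbb R^k\to\mathbb R^d$ be smooth and let $Q:=[-\delta,\delta]^k$. The initial distribution $D$ is the law of $\gamma(a)$ for $a$ uniform on $Q$. A statement holds for **almost every $\gamma$** if, for every smooth $\gamma_0$, it holds for $\gamma_0+p$ for Lebesgue-almost every polynomial map $p$ of degree at most $s^d$.

**Definition 2.2.** The family $\mathcal P_s(R)$ is indexed by pairs $(\Phi,g)$, where:

- the *sensor map* $\Phi$ is a diffeomorphism of $\mathbb R^d$ that fixes $\gamma(Q)$ pointwise and satisfies $\|\Phi^{\pm1}-\mathrm{id}\|_{C^s}\le R$;
- the *actuator offset* $g:\mathbb R^d\to\mathbb R^m$ satisfies $\|g\|_{C^s}\le(1-\rho)/(2C_0)$.

With $z=\Phi^{-1}(x)$, the corresponding instance is
$$f(x,u)=\Phi\big(f_0(z,u-g(z))\big),\qquad \pi^\star(x)=\pi_0(z)+g(z).$$

We call $z$ the *physical state*. In every instance, the expert's physical trajectory is $z_t^\star(a):=F^t(\gamma(a))$, and the closed loop is conjugate to $F$.

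The quantities $[f]_s$ and $[\pi^\star]_s$, and the expert trajectories, are bounded uniformly over the family. Both $f$ and $(\pi^\star,f)$ are $((1+R)^2C_0,\rho')$-E-IISS with $\rho':=(1+\rho)/2$ (Appendix A.1).

Constants $C,c>0$ may depend on the reference system and on $\gamma,\delta,k,s,R,L,M$. They never depend on $n$, $H$, the instance or the policy.

## 3 Main Results

Throughout, the reference system is nondegenerate, and the learner may know both it and $D$. We first record that these problems are statistically easy.

**Proposition 3.1.** *For every $\gamma,\delta,R$, every instance in $\mathcal P_s(R)$, and all $n,H\ge1$:*

*(a) Any algorithm that returns a deterministic $\hat\pi$ with $[\hat\pi]_s\le M$ fitting the demonstrations exactly has $\mathbb E\,\mathsf R_{\rm expert}\le C\epsilon_n$. For large $M$, this includes returning the expert of any instance consistent with the data.*

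*(b) Choosing a consistent instance, simulating its expert from $x_0$, and replaying those actions in open loop gives $\mathbb E\,\mathsf R_{\rm traj}\le C\epsilon_n$.*

Part (b) is action chunking with a single chunk, as in [ZPP+25]. It shows that the next theorem is a limitation of simple policies.

### 3.1 Below the Threshold, Simple Policies Fail

**Theorem 1.** *For almost every $\gamma$ there is $\delta_0>0$ with the following property. Suppose that either*

1. *$|\lambda_d|<|\lambda_k|^s$ and $\delta\le\delta_0$, or*
2. *$d>2k+1$ and $|\lambda_d|<|\lambda_{2k+1}|^s$, with $\delta$ arbitrary.*

*Then there are $R_0$ and a fixed cost such that, for all $R\ge R_0$ and $L,M\ge1$, the following holds with some $c>0$ and $H_0$. For every $n\ge1$, every $H\ge H_0$ and every $(L,M)$-simple algorithm, some instance in $\mathcal P_s(R)$ has*
$$\mathbb E\,\mathsf R_{\rm cost}\ \ge\ c\min\{2^H\epsilon_n,\,1\}.$$
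*On that instance, the learner's cost exceeds the expert's by this amount with probability at least $1/8$.*

The spectral inequalities are open conditions. Perturbing the plant, the expert or the initial surface therefore does not, in general, remove the lower bound.

### 3.2 Above the Threshold, Behavior Cloning Succeeds

**Theorem 2.** *Suppose $|\lambda_d|>|\lambda_k|^s$. For almost every $\gamma$ and all $\delta,R,M$, there are $C,\eta_0>0$ such that, for every instance in $\mathcal P_s(R)$ and all $n,H\ge1$:*

*(a) Every deterministic policy with $[\hat\pi]_s\le M$ and $\mathsf R_{\rm expert}\le\eta_0$ satisfies*
$$\mathsf R_{\rm traj}\le C\,\mathsf R_{\rm expert}.$$

*(b) If $M$ bounds $[\pi^\star]_s$ over the family, then one $(M,M)$-simple algorithm, which does not use the reference system, attains $\mathbb E\,\mathsf R_{\rm traj}\le C\epsilon_n$.*

For small generic surfaces, the two theorems settle every $s\ne s_\star$.

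**Example 3.2.** Take $d=2$, $m=k=1$, and
$$f_0(z,u)=(z^{(2)},u),\qquad \pi_0(z)=-\lambda_1\lambda_2z^{(1)}+(\lambda_1+\lambda_2)z^{(2)},\qquad\lambda_1=0.9.$$
The slow right eigenvector is $v=(1,\lambda_1)^\top$ and the fast left eigenvector is $\ell=(-\lambda_1,1)$. Since $\ell BKv=\lambda_1^2\neq0$, condition (N3) holds. Start the demonstrations on a short generic arc.

- For $s=2$ and $\lambda_2=0.80$, every simple algorithm suffers exponential compounding.
- For $s=2$ and $\lambda_2=0.82$, behavior cloning has horizon-free error.
- For $s=3$, behavior cloning has horizon-free error in both cases.

**Remark 3.3 (Smallness is needed in case 1).** Let $d=2$ and $k=1$, with real eigenvalues. Suppose the initial curve crosses the strong stable curve transversally, which is an open condition. Demonstrations then approach the origin along both eigendirections. Comparing consecutive times on two such trajectories controls the policy's Jacobian. This replaces Lemma 4.5 in the proof of Theorem 2, whatever the spectral gap.

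## 4 Proof Overview

### 4.1 Linearizing Coordinates

We use the following theorem of Sternberg [Ste57]. If a $C^\infty$ map fixes $0$, and its eigenvalues there satisfy $0<|\lambda_i|<1$ and the non-resonance condition in (N2), then it is $C^\infty$-conjugate to its linear part near $0$.

Let $h$ be such a conjugacy for $F$. Since $Dh(0)$ commutes with $\Lambda$, we may normalize $Dh(0)=I$. Because $F^t\to0$ uniformly on compact sets, the formula $h:=\Lambda^{-t}\circ h\circ F^t$, for large $t$, extends $h$ to $\mathbb R^d$ (cf. [LM13]). The extension satisfies $h\circ F=\Lambda h$, and is a local diffeomorphism everywhere by (N1).

Put $\sigma:=h\circ\gamma$, so that $h(z_t^\star)=\Lambda^t\sigma$. Let $h^{-1}$ be the local inverse at $0$. For large $t$, uniformly on $Q$,
$$z_t^\star=h^{-1}(\Lambda^t\sigma)=\Lambda^t\sigma+O(|\lambda_1|^{2t}),\qquad \|z_t^\star\|_{C^s(Q)}\le C|\lambda_1|^t. \tag{4.1}$$
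The last bound extends to all $t$ by enlarging $C$. On a real eigenspace of modulus $\nu$ we have $\|\Lambda^ty\|\asymp\nu^t\|y\|$ for all $t\in\mathbb Z$.

**Definition 4.1.** Let $P$ be the spectral projector onto the eigenvalues of modulus at least $\mu$. The surface is **separated at level $\mu$** if:

- **(S1)** $P\sigma$ is an injective immersion on $Q$;
- **(S2)** the sets $\Lambda^tP\sigma(Q)$, $t\ge0$, are pairwise disjoint;
- **(S3)** $P_1\sigma\ne0$ almost everywhere on $Q$.

Split $\mathbb R^d=E^>\oplus E^\le$ according to whether the modulus exceeds $|\lambda_k|$. Write $\sigma=\sigma^>+\sigma^\le$ and $y_0:=\sigma^>(0)$. The surface is **curved** if:

- **(C1)** $\sigma^>(Q)$ contains a neighborhood of $y_0$ in $E^>$;
- **(C2)** no nonzero polynomial of degree less than $s$ on $E^\le$ vanishes on $\Omega:=\{\sigma^\le(a):a\in Q,\ \sigma^>(a)=y_0\}$.

**Lemma 4.2** (proved in Appendix B). *Almost every $\gamma$ is curved for all $\delta$, and separated at level $|\lambda_k|$ for all small $\delta$. If $d\ge2k+1$, almost every $\gamma$ is separated at level $|\lambda_{2k+1}|$ for all $\delta$.*

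### 4.2 A Hidden Hypersurface and a Sheared Pair

Let $S_t:=z_t^\star(Q)$ and $S:=\{0\}\cup\bigcup_tS_t$.

**Lemma 4.3.** *Suppose the surface is separated at level $\mu$ and $|\lambda_d|<\mu^s$.*

*(a) For every row vector $\ell=\ell P_d$, there is a compactly supported $\psi\in C^s(\mathbb R^d)$ with $\psi=0$ on $S$ and $D\psi(0)=\ell$.*

*(b) Each $S_t$ is at positive distance from the union of the others. There are smooth, compactly supported maps $\alpha_t:\mathbb R^d\to\mathbb R^k$ with $\alpha_t(z_t^\star(a))=a$ on $Q$.*

*Proof.* Let $E:=\operatorname{range}P$. By (S2), $0\notin P\sigma(Q)$. Choose a compact neighborhood $W$ of $P\sigma(Q)$ in $E\setminus\{0\}$ whose images $\Lambda^tW$ are pairwise disjoint. This is possible because $\Lambda^tW\cap W=\emptyset$ holds automatically for large $t$, and holds for the finitely many other $t\ge1$ after shrinking $W$.

By (S1), there is a smooth $\alpha:E\to\mathbb R^k$ with $\alpha\circ P\sigma=\mathrm{id}$ on $Q$. Multiplying $\sigma\circ\alpha$ by a cutoff gives a smooth $w:E\to\mathbb R^d$, supported in $W$, with $w\circ P\sigma=\sigma$ on $Q$. Define
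$$\Theta(y):=\sum_{t\ge0}\ell\Lambda^t\,w(\Lambda^{-t}y),\qquad y\in E.$$
For $j\le s$, the $j$-th derivative of term $t$ has norm at most
$$C|\lambda_d|^t\mu^{-jt}\le C\big(|\lambda_d|/\mu^s\big)^t.$$
The series therefore converges in $C^s$. Each term vanishes near $0$, so $\Theta(0)=0$ and $D\Theta(0)=0$. The terms have disjoint supports, so $\Theta(\Lambda^tP\sigma(a))=\ell\Lambda^t\sigma(a)$ for $a\in Q$.

Thus $\ell h-\Theta\circ Ph$ vanishes on $S$ and has derivative $\ell$ at $0$. Multiplying it by a compactly supported cutoff equal to $1$ near $0$ proves (a).

The compact sets $S_t$ are disjoint by (S2), avoid $0$, and shrink to $0$. This gives the first claim in (b). For the second, cut off $z\mapsto\alpha(\Lambda^{-t}Ph(z))$ outside a large ball. ∎

By (N3), there are $v=P_1v$ and $\ell=\ell P_d$ with $\ell BKv=1$. Under the gap assumption $P_dP_1=0$, so $\ell v=0$. Let $\Phi_\pm$ be the time-$(\pm6d)$ flow maps of the vector field $z\mapsto\psi(z)v$. The field is $C^s$ and compactly supported, so $\|\Phi_\pm-\mathrm{id}\|_{C^s}\le R_0$ for some $R_0$. Also $\Phi_+^{-1}=\Phi_-$.

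**Proposition 4.4 (The sheared pair).** *The maps $\Phi_\pm$ fix $S$ pointwise, and $\|\Phi_\pm(x)-x\|\le C|\psi(x)|$. If $\hat K\in\mathbb R^{m\times d}$ satisfies $\ell B\hat Kv\ge1/2$, then one of the matrices*
$$\hat A_\pm:=A+B\hat K\,D\Phi_\pm(0)$$
*has spectral radius at least $3$.*

*Proof.* Along a flow line, $|\frac{d}{d\tau}\psi|\le C|\psi|$. Grönwall's inequality gives the first two claims. Since $(v\ell)^2=0$, we have $D\Phi_\pm(0)=I\pm6d\,v\ell$. Hence
$$\operatorname{tr}\hat A_+-\operatorname{tr}\hat A_-=12d\,\ell B\hat Kv\ge6d.$$
One of the two traces has absolute value at least $3d$. ∎

The hypothesis only asks that the learner roughly match the expert along the slowest direction $v$.

### 4.3 Sharp Bending Determines the Jacobian

**Lemma 4.5.** *Suppose the surface is curved and $|\lambda_d|>|\lambda_k|^s$. For all $M',\kappa>0$ there are $t_1$ and $\eta>0$ such that every $e:\mathbb R^d\to\mathbb R^m$ with $[e]_s\le M'$ and $\sup_{S_{t_1}}\|e\|\le\eta$ satisfies $\|De(0)\|\le\kappa$.*

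*Proof.* Put $\mu:=|\lambda_k|$ and $\eta_t:=\sup_{S_t}\|e\|$. On a fixed small ball around $0$, the map $\tilde e:=e\circ h^{-1}$ has $[\tilde e]_s\le C$ and $D\tilde e(0)=De(0)$. Take $t$ large enough that all points below lie in this ball, and let $J_t:=D\tilde e(\Lambda^ty_0)$.

*Fast directions.* Consider the polynomial on $E^\le$ given by
$$q_t(\omega):=\sum_{j<s}\frac1{j!}D^j\tilde e(\Lambda^ty_0)[\Lambda^t\omega,\dots,\Lambda^t\omega].$$
For $\omega\in\Omega$, the point $\Lambda^t(y_0+\omega)$ lies in $h(S_t)$, and $\|\Lambda^t\omega\|\le C\mu^t$. Taylor's theorem gives $\|q_t(\omega)\|\le\eta_t+C\mu^{st}$.

By (C2), the supremum over $\Omega$ is a norm on the finite-dimensional space of polynomials of degree less than $s$. It therefore controls the constant and linear coefficients of $q_t$:
$$\|\tilde e(\Lambda^ty_0)\|+\|J_t\Lambda^t|_{E^\le}\|\le C(\eta_t+\mu^{st}). \tag{4.2}$$
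In particular, $\|J_t|_{E^\le}\|\le C|\lambda_d|^{-t}(\eta_t+\mu^{st})$.

*Slow directions.* Let $y$ have a small fixed norm and lie in an eigenspace of modulus $\nu>\mu$. By (C1), $\sigma^>(a)=y_0+y$ for some $a\in Q$. Expand $\tilde e(\Lambda^t\sigma(a))$ to first order around $\Lambda^ty_0$ and use (4.2). This gives $\|J_t\Lambda^ty\|\le C(\eta_t+\mu^t+\nu^{2t})$. On that eigenspace, $J_t$ therefore has norm at most $C(\nu^{-t}\eta_t+(\mu/\nu)^t+\nu^t)$.

Finally, $\|J_t-De(0)\|\le C|\lambda_1|^t$. Since $\mu^s<|\lambda_d|$, these bounds give
$$\|De(0)\|\le C|\lambda_d|^{-t}\eta_t+o(1)\qquad(t\to\infty),$$
uniformly in $e$. Choose $t_1$ large, and then $\eta$ small. ∎

### 4.4 Remaining Ingredients

Proposition 4.4 supplies an unstable mode. Appendix C handles three further points.

**Forcing the slope.** A policy that tracks the expert must match its derivative along $v$, because demonstrations approach the origin along the slowest eigenspace.

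**Exciting the mode.** The unstable direction depends on the learner. Open-loop stability guarantees that some action coordinate excites it. We place an unlearnable error in every action coordinate at one late time.

**Preventing evasion.** Before that time, the learner could try to steer toward states seen in training. A bound on its second derivative prevents this.

## 5 Discussion

At every finite smoothness order, exponential compounding error occurs for generic systems with a large enough spectral gap. For any fixed nondegenerate system and generic initial surface, it disappears at a finite smoothness order. The closed loop in [SPJ25] has a zero eigenvalue, and that degenerate example remains hard at all orders.

Our results have three limitations.

1. The constants depend on the system and are not explicit. The lower bound also needs $R$ to be large.
2. We do not treat $s=s_\star$.
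3. For large surfaces, the regime between case 2 of Theorem 1 and Theorem 2 is not classified. By Remark 3.3, the answer can depend on the shape of the surface.

A natural next question is whether Lyapunov exponents play the role of the eigenvalues in tracking tasks, where there is no equilibrium.

## References

- [CFL03] X. Cabré, E. Fontich, R. de la Llave. The parameterization method for invariant manifolds I. *Indiana Univ. Math. J.*, 2003.
- [CX26] H. Cao, T. Xie. Understanding behavior cloning with action quantization. arXiv:2603.20538.
- [Gla58] G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 1958.
- [HP16] G. Haller, S. Ponsioen. Nonlinear normal modes and spectral submanifolds. *Nonlinear Dynamics*, 2016.
- [KNS22] D. Krieg, E. Novak, M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 2022.
- [LM13] Y. Lan, I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 2013.
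- [LSC+26] F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
- [PZTM22] D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.
- [RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- [Seo26] J. Seo. Behavior cloning under PD control: a finite-horizon theory of gain-dependent error amplification. arXiv:2604.14484.
- [SPJ25] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025. arXiv:2503.09722.
- [Ste57] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 1957.
- [SYC91] T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
- [ZPP+25] T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

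# Appendix

## A Technical Tools

### A.1 A Small-Gain Recursion

Suppose $b_j,\kappa_j\ge0$ and
$$0\le\Delta_t\le V_t:=C_0\rho^t\Delta_0+\sum_{j<t}C_0\rho^{t-1-j}(b_j+\kappa_j\Delta_j).$$
Then
$$V_{t+1}=\rho V_t+C_0(b_t+\kappa_t\Delta_t)\le(\rho+C_0\kappa_t)V_t+C_0b_t. \tag{A.1}$$
Take $b_t=\|u_t-u_t'\|$ and $\kappa_t=(1-\rho)/(2C_0)$. This shows that $f_0(z,u-g(z))$ is $(C_0,\rho')$-E-IISS. The closed loop does not depend on $g$, and conjugating by $\Phi$ multiplies $C_0$ by at most $(1+R)^2$. The stability claims of Section 2.3 follow.

### A.2 Interpolation at Random Points

The following is a standard type of sampling inequality; compare [KNS22].

**Lemma A.1.** *Let $a_1,\dots,a_n$ be i.i.d. uniform on $Q$. There is a random function $r(a)$ with $\mathbb E\,r(a)^{2s}\le C\epsilon_n^2$ such that every $\varphi\in C^s(Q)$ vanishing at all the $a_i$ satisfies $\|\varphi(a)\|\le Cr(a)^s[\varphi]_s$.*

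*Proof.* Polynomials $q$ of degree less than $s$ on the unit cube satisfy $\sup\|Dq\|\le C\sup|q|$. Hence, for a large constant $N$, any set $X$ meeting all $N^k$ congruent subcubes satisfies $\sup|q|\le2\sup_X|q|$.

Call a dyadic subcube of $Q$ *full* if each of its $N^k$ subcubes contains a sample. Let $r(a)=2^{-j}$ for the largest $j$ such that the level-$j$ cube containing $a$ is full. Let $r(a)=1$ if there is no such $j$.

On a full cube, apply the polynomial inequality to a Taylor polynomial of $\varphi$. This gives the stated bound. If no cube is full, use $\varphi(a_1)=0$ and the Lipschitz bound. Finally,
$$\mathbb P[r(a)>2^{-j}]\le N^k\exp(-n2^{-jk}N^{-k}),$$
and summing over $j$ gives the moment bound. ∎

### A.3 An Action Error Excites the Unstable Mode

Let $B_i$ be the $i$-th column of $B$. The next lemma combines the usual invariant-cone argument with the stability of $A$.

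**Lemma A.2.** *For every $L'$ there are $\kappa,c>0$ with the following property. Suppose $\hat A=A+BK'$ has spectral radius at least $3$ and $\|K'\|\le L'$. Then there is an index $i$ such that every finite sequence with*
$$\|w_0-B_i\|\le\kappa,\qquad\|w_{j+1}-\hat Aw_j\|\le\kappa\|w_j\|$$
*satisfies $\|w_j\|\ge c2^j$.*

*Proof.* Fix one such $\hat A$, and choose $\nu\in(2,3)$ that is not the modulus of an eigenvalue. Let $\Pi\ne0$ be the spectral projector onto the moduli above $\nu$. Choose norms $|\cdot|$ in which $\hat A$ expands $\operatorname{range}\Pi$ by at least $\nu_+>\nu$ and has norm at most $\nu_-<\nu$ on $\ker\Pi$.

If $\Pi B=0$, then $\Pi A=\hat A\Pi$, so $\Pi A^j=\hat A^j\Pi$ is unbounded. This contradicts $\|A^j\|\le C_0\rho^j$, which follows from open-loop stability. Hence $\Pi B_i\ne0$ for some $i$.

Choose $q>0$ so that $B_i$ is interior to the cone $\{w:|(I-\Pi)w|\le q|\Pi w|\}$. If $w_j$ lies in this cone and $\kappa$ is small, then
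$$|\Pi w_{j+1}|\ge(\nu_+-C\kappa)|\Pi w_j|\ge\nu|\Pi w_j|,\qquad |(I-\Pi)w_{j+1}|\le(q\nu_-+C\kappa)|\Pi w_j|\le q|\Pi w_{j+1}|.$$
Induction proves the claim for $\hat A$. After halving $\kappa$, it holds for all matrices near $\hat A$. The admissible matrices form a compact set, so a finite cover gives uniform constants. ∎

### A.4 Smooth Maps Cannot Steer into a Small Set

**Lemma A.3.** *Let $T:Q\to\mathbb R^k$ satisfy $\|D^2T\|\le M_T$, where $M_T\ge1$. For $\eta'<1/(4M_T)$ and any measurable $Y\subset\mathbb R^k$,*
$$\operatorname{vol}\{a\in Q:\|T(a)-a\|\le\eta',\ T(a)\in Y\}\le C\eta'+2^k\operatorname{vol}(Y),$$
*where $C$ depends only on $M_T,k,\delta$.*

*Proof.* Let $X:=\{a:\|T(a)-a\|\le\eta'\}$. Let $X_1\subset X$ be the set where some entry of $DT-I$ exceeds $1/(2k)$ in absolute value.

Fix an entry $(i,j)$, and restrict $\varphi(a):=T_i(a)-a_i$ to a line in direction $j$. Cut the line into boundedly many intervals of length at most $1/(4kM_T)$. If $|\varphi'|>1/(2k)$ somewhere on an interval, then $|\varphi'|\ge1/(4k)$ throughout it. On that interval, $\{|\varphi|\le\eta'\}$ has length at most $8k\eta'$. Fubini's theorem gives $\operatorname{vol}(X_1)\le C\eta'$.

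On $X\setminus X_1$ we have $\|DT-I\|\le1/2$, and so $|\det DT|\ge2^{-k}$. Two points of this set with the same image are within $2\eta'$ of each other. On the segment joining them, $\|DT-I\|\le1/2+2M_T\eta'<1$, so the points coincide. The change-of-variables formula finishes the proof. ∎

## B Genericity: Proof of Lemma 4.2

Since $h$ is a local diffeomorphism, so is the map sending the $s^d$-jet of $\gamma$ at $0$ to that of $\sigma$. For conditions on this jet, it therefore suffices to exclude a null set of jets of $\sigma$.

**Curvedness.** Let $k':=\dim E^>\le k-1$. Outside a null set, the derivative of $\sigma^>$ in the first $k'$ variables is invertible at $0$. This gives (C1). The implicit function theorem also gives a curve $a(\tau)=(b(\tau),\tau,0,\dots,0)$, with $b(0)=0\in\mathbb R^{k'}$, along which $\sigma^>=y_0$.

Write $\omega(\tau):=\sigma^\le(a(\tau))$ in a basis of $E^\le$. There are at most $s^d$ monomials $\omega(\tau)^\beta$ with $|\beta|<s$. Their Wronskian at $\tau=0$ is a rational function of the jet of $\sigma$.

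This rational function is not identically zero. To see this, take $\sigma^>(a)=(a_1,\dots,a_{k'})$ and $\sigma_i^\le(a)=\exp(s^{i-1}a_{k'+1})$. The monomials become exponentials with distinct rates $\sum_i\beta_is^{i-1}$, so the Wronskian is a nonzero Vandermonde determinant.

The Wronskian is therefore nonzero for almost every jet. The monomials are then linearly independent on every interval around $0$, which gives (C2) for every $\delta$.

**Small surfaces.** At level $|\lambda_k|$ we have $\operatorname{rank}P\ge k$. Outside a null set, $PD\sigma(0)$ is injective and $P_1\sigma(0)\ne0$. This gives (S1) and (S3) for small $\delta$.

On $\operatorname{range}P_1$, choose a norm in which $\Lambda$ is $|\lambda_1|$ times an isometry. For small $\delta$, the norm of $P_1\sigma$ varies over $Q$ by a factor less than $1/|\lambda_1|$. This gives (S2).

**Large surfaces.** At level $|\lambda_{2k+1}|$ we have $\operatorname{rank}P>2k$. With $\gamma=\gamma_0+p$, consider the following maps into $\operatorname{range}P$:
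$$P\sigma(a)-\Lambda^tP\sigma(a')\ \ (a\ne a',\ t\ge0),\qquad P\sigma(a),\qquad PD\sigma(a)w\ \ (\|w\|=1).$$
Each is a submersion as a function of $p$. Indeed, $Ph$ is a submersion, and $p$ can independently prescribe two values, or a value and a derivative.

Each zero set thus has codimension greater than $2k$, while there are at most $2k$ variables besides $p$. Its projection to the space of $p$ is null. For almost every $p$, none of these countably many maps vanishes anywhere.

This gives (S1). It also gives (S2), where the case $a=a'$ uses the invertibility of $I-\Lambda^t$ for $t\ge1$. Finally, for each $a$ the set $\{p:P_1\sigma(a)=0\}$ is null, and Fubini's theorem gives (S3). ∎

## C Proof of the Lower Bound, Theorem 1

By Lemma 4.2, the hypotheses of Lemma 4.3 hold in both cases of the theorem. Take $v,\ell,\psi,\Phi_\pm,R_0$ from Section 4.2, and fix $L,M$. In the instance $(\Phi_\xi,g)$, with $\xi\in\{+,-\}$, a simple policy generates
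$$u_t=\bar\pi(\Phi_\xi(z_t))+\zeta_t,\qquad z_{t+1}=f_0(z_t,u_t-g(z_t)),\qquad z_0=\gamma(a).$$
Put $\hat K:=D\bar\pi(0)$ and
$$\mathrm{dev}:=\max_{t<H}\max\{\|z_t-z_t^\star\|,\ \|u_t-\pi_0(z_t^\star)\|\}.$$

### C.1 Tracking Forces the Slope

By (S3), there is $Q'\subset Q$ of probability at least $1/2$ on which $\|P_1\sigma\|\ge c$.

**Lemma C.1.** *There are $t_1$ and $\eta_1>0$ such that the following holds for every $(L,M)$-simple policy. If, for some $a\in Q'$ and each $t\in\{t_1,t_1+1,t_1+2\}$,*
$$\mathbb P\big[\|\zeta_t+(\bar\pi-\pi_0)(z_t^\star(a))\|\le\eta_1\big]>1/2,$$
*then $\ell B\hat Kv\ge1/2$.*

*Proof.* Put $e:=\bar\pi-\pi_0$. The $\zeta_t$ have a common law, and two balls of probability greater than $1/2$ must intersect. Hence $\|e(z_{t+1}^\star)-e(z_t^\star)\|\le2\eta_1$ for $t=t_1,t_1+1$. By (4.1) and Taylor's theorem,
$$e(z_{t+1}^\star)-e(z_t^\star)=(\hat K-K)\Lambda^t(\Lambda-I)P_1\sigma(a)+o(|\lambda_1|^t),$$
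uniformly in $a$ and the policy.

Let $y:=\Lambda^{t_1}(\Lambda-I)P_1\sigma(a)$, so that $\|y\|\ge c|\lambda_1|^{t_1}$. The range of $P_1$ is a line, or a plane containing no real eigenvector. By compactness of its unit sphere, $v$ is a linear combination of $y$ and $\Lambda y$ with coefficients at most $C/\|y\|$. Therefore
$$\|(\hat K-K)v\|\le C\eta_1|\lambda_1|^{-t_1}+o(1)\qquad(t_1\to\infty).$$
Since $\ell BKv=1$, it suffices to take $t_1$ large and then $\eta_1$ small. ∎

### C.2 The Constants and the Prior

Make the following choices in order.

1. Take $\kappa$ from Lemma A.2 with $L'=L(1+R_0)$.

2. Choose $r\in(0,1)$ so that two estimates hold whenever $z,z',u,u'$ have norm at most $r$. First, $\|\partial_uf_0(z,u)-B\|\le\kappa$. Second, if $u-u'=\bar\pi(\Phi_\xi(z))-\bar\pi(\Phi_\xi(z'))$, then
$$\|f_0(z,u)-f_0(z',u')-\hat A_\xi(z-z')\|\le\kappa\|z-z'\|. \tag{C.1}$$
The bounds on second derivatives make $r$ uniform over $(L,M)$-simple policies.

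3. Choose $t_0\ge t_1+3$ so that $\|z_t^\star\|$ and $\|\pi_0(z_t^\star)\|$ are at most $r/3$ for all $t\ge t_0$.

4. By Lemma 4.3(b), choose $r_1>0$ and a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$. It equals $1$ within distance $r_1$ of $S_{t_0}$, and $0$ within distance $r_1$ of every other $S_t$.

5. Choose $\eta\le\min\{r/3,\ r_1,\ \eta_1/(1+L')\}$, small enough for (C.3) below.

6. Put $\epsilon:=c_1\epsilon_n$, where $c_1$ is a small constant with $\sqrt m\,c_1\le r/3$.

Partition $Q$ into $J^k$ congruent cells, where $J:=\lceil(2^{k+3}n)^{1/k}\rceil$. In each cell $j$, place a rescaled copy $\varphi_j$ of one fixed smooth bump with values in $[0,1]$. It is supported inside the cell and equals $1$ on a *core* that fills a $1-2^{-k-3}$ fraction of the cell.

Draw $\xi$ and vectors $\theta_j\in\{0,1\}^m$ independently and uniformly, and set
$$g(z):=\epsilon\,\chi(z)\sum_j\theta_j\,\varphi_j(\alpha_{t_0}(z)).$$
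Then $\sup\|g\|\le\sqrt m\,\epsilon$ and $\|g\|_{C^s}\le C\epsilon J^s\le Cc_1$. For small $c_1$, the pair $(\Phi_\xi,g)$ belongs to $\mathcal P_s(R)$.

A demonstration with parameter $a$ has states $z_t^\star(a)$ and actions
$$\pi_0(z_t^\star(a))+\mathbf 1\{t=t_0\}\,\epsilon\sum_j\theta_j\varphi_j(a).$$
Call a cell *empty* if it contains none of the $n$ training parameters. Condition on those parameters, on the data, and on the returned policy. Then $\xi$ and the $\theta_j$ of the empty cells remain independent and uniform.

### C.3 The Learner Deviates

We claim that for $H\ge t_0+2$, under this conditioning,
$$\mathbb P[\mathrm{dev}\ge\Delta]\ge1/8,\qquad\Delta:=\min\{\eta,\ c_22^H\epsilon\}, \tag{C.2}$$
where $c_2>0$ does not depend on $c_1$.

Let $(z_t^\circ,u_t^\circ)$ be the rollout with $g$ replaced by $0$, using the same $a$, $\xi$ and noise. Let $\mathcal G$ be the event that
$$\|z_t^\circ-z_t^\star\|\le\eta\ \ (t\le t_0),\qquad\|u_t^\circ-\pi_0(z_t^\star)\|\le\eta\ \ (t<t_0).$$
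This event does not depend on the $\theta_j$ of the empty cells.

The offset $g$ vanishes within distance $\eta$ of $S_t$ for $t\ne t_0$. The true rollout therefore agrees with $(z^\circ,u^\circ)$ through the first violation of $\mathcal G$, or through time $t_0$ if there is none. In particular, $\mathrm{dev}>\eta$ outside $\mathcal G$.

**Case 1: $\ell B\hat Kv<1/2$.** Since $\Phi_\xi$ fixes $z_t^\star$, on $\mathcal G$ we have
$$\|\zeta_t+(\bar\pi-\pi_0)(z_t^\star)\|\le(1+L')\eta\le\eta_1\qquad(t<t_0).$$
By Lemma C.1, $\mathbb P[\mathcal G\mid a,\xi]\le1/2$ for every $a\in Q'$. Hence $\mathcal G$ fails with probability at least $1/4$, which gives (C.2).

**Case 2: $\ell B\hat Kv\ge1/2$.** By Proposition 4.4, with probability at least $1/2$ the matrix $\hat A_\xi$ has spectral radius at least $3$. Fix such a $\xi$, the index $i$ from Lemma A.2, and the noise sequence.

Define $T(a):=\alpha_{t_0}(z_{t_0}^\circ(a))$. This is a composition of a fixed number of maps with bounded first and second derivatives. Hence $\|D^2T\|\le M_T$, uniformly over the policy and the noise. On $\mathcal G$ we have $\|T(a)-a\|\le\eta':=\operatorname{Lip}(\alpha_{t_0})\,\eta$.

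Let $Y$ be the $\eta'$-neighborhood of $Q$ with the cores of the empty cells removed. Its volume is at most $(C\eta'+2\cdot2^{-k-3})\operatorname{vol}(Q)$. By Lemma A.3,
$$\mathbb P_a[\mathcal G\text{ and }T(a)\in Y]\le C\eta+1/4\le1/2. \tag{C.3}$$
So for at least half of all $a$, either $\mathcal G$ fails, or it holds and $T(a)$ lies in the core of an empty cell $j$.

Consider the second alternative. Compare the two rollouts obtained from the two values of the fair bit $(\theta_j)_i$, with everything else fixed. Suppose that both have $\mathrm{dev}\le\eta$.

They agree through time $t_0$. At that time, their inputs to $f_0$ have norm at most $r$ and differ by exactly $\epsilon$, in coordinate $i$ only. With a suitable ordering of the two rollouts, the vectors
$$w_l:=(z_{t_0+1+l}-z'_{t_0+1+l})/\epsilon$$
therefore satisfy $\|w_0-B_i\|\le\kappa$.

After time $t_0$, the offset $g$ vanishes along both rollouts and (C.1) applies. Lemma A.2 gives
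$$\|z_{H-1}-z'_{H-1}\|\ge c\,2^{H-t_0-2}\epsilon.$$
Both rollouts are compared with the same $z_{H-1}^\star$. So one of them has $\mathrm{dev}\ge c_22^H\epsilon$, where $c_2:=c\,2^{-t_0-3}$.

In all cases, at least one value of the bit gives $\mathrm{dev}\ge\Delta$. The three factors of $1/2$, from $\xi$, from $a$ and from the bit, give (C.2).

### C.4 From Deviation to Cost

Define
$$\tilde c(x,u):=\min\big\{1,\ c_0\big(|\psi(x)|+\|u-\pi_0(x)\|\big)\big\},$$
where $c_0>0$ makes $\tilde c$ $1$-Lipschitz. This cost does not depend on $n,H,L,M$. On every instance of the prior, the expert pays only at time $t_0$, and pays at most $c_0\sqrt m\,\epsilon$.

Let $Z$ be the learner's total cost, and suppose $Z<1$. Then $|\psi(x_t)|+\|u_t-\pi_0(x_t)\|\le Z/c_0$ for all $t<H$. Proposition 4.4 gives $\|z_t-x_t\|\le CZ$, and hence
$$\|u_t-g(z_t)-\pi_0(z_t)\|\le C(Z+\epsilon).$$
Closed-loop stability now gives $\mathrm{dev}\le C_1(Z+\epsilon)$ for a constant $C_1\ge1$ that does not depend on $c_1$.

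Take $c_1$ small and $H_0\ge t_0+2$ large, so that $(1+c_0\sqrt m)\epsilon\le\Delta/(32C_1)$ for all $n\ge1$ and $H\ge H_0$. Averaging (C.2) over the prior, some instance has
$$\mathbb P[Z\ge\Delta/(2C_1)]\ge1/8,$$
while its expert never pays more than $\Delta/(32C_1)$. On that instance,
$$\mathbb E\,\mathsf R_{\rm cost}\ge\frac{\Delta}{16C_1}-\frac{\Delta}{32C_1}\ge c\min\{2^H\epsilon_n,1\}.$$
The claim about probability follows from the same two bounds. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Proposition 3.1

For (a), let $\varphi_t(a):=(\hat\pi-\pi^\star)(\Phi(z_t^\star(a)))$. This map vanishes at every training parameter. By (4.1) and the chain rule, $[\varphi_t]_s\le C|\lambda_1|^t$. Lemma A.1 gives
$$\|\varphi_t(a)\|\le C|\lambda_1|^tr(a)^s,$$
whichever interpolating policy is chosen. Take $L_2$ norms in $a$, sum over $t$, and apply Jensen's inequality.

For (b), let $\hat g$ be the offset of the chosen instance. The replayed action differs from the expert's by $(\hat g-g)(z_t^\star(a))$, which obeys the same bound. By open-loop stability, the total state error is at most $C$ times the total action error. ∎

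### D.2 Proof of Theorem 2

By Lemma 4.2, we may assume the surface is curved. Put $e:=\hat\pi\circ\Phi-\pi_0-g$, so that $[e]_s\le M'$ for a constant $M'$. The learner's physical state follows
$$z_{t+1}=f_0(z_t,\pi_0(z_t)+e(z_t)),$$
and $b_t(a):=\|e(z_t^\star(a))\|$ is its action error on the expert's trajectory.

**Claim.** *There is $\eta>0$ such that, if $b_t(a)\le\eta$ for all $a\in Q$ and $t<H$, then $\mathsf R_{\rm traj}\le C\,\mathsf R_{\rm expert}$.*

Set $\kappa:=(1-\rho)/(4C_0)$ and $r:=\kappa/M'$. Take $t_1$ and $\eta$ from Lemma 4.5. Choose $t_0>t_1$ so that $\|z_t^\star\|\le r/2$ for $t\ge t_0$. If $H>t_0$, the lemma gives $\|De(0)\|\le\kappa$, so $e$ is $2\kappa$-Lipschitz on the ball of radius $r$.

Let $\Delta_t:=\|z_t-z_t^\star\|$. Then $\|e(z_t)\|\le b_t+\kappa_t\Delta_t$. Here we take $\kappa_t=M'$ for $t<t_0$. For $t_0\le t<H$ we may take $\kappa_t=2\kappa$, as long as $\Delta_t\le r/2$. While this condition holds, closed-loop stability and (A.1) give
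$$\Delta_t\le C\sum_{j<t}(\rho')^{t-1-j}b_j\le C'\eta.$$
After decreasing $\eta$, induction shows that the condition holds for all $t<H$. Summing gives $\sum_{t<H}\Delta_t\le C\sum_{t<H}b_t$. Also $\|x_t-x_t^\star\|+\|u_t-u_t^\star\|\le b_t+C\Delta_t$. Taking expectations proves the claim.

**Part (a).** The functions $b_t$ are Lipschitz on $Q$, uniformly in $t$, and each has $L_2$ norm at most $\mathsf R_{\rm expert}$. For small $\eta_0$, the bound $\mathsf R_{\rm expert}\le\eta_0$ therefore forces $\sup_Qb_t\le\eta$. The claim applies.

**Part (b).** Fix a small constant $r_0$. The algorithm checks whether the demonstrated initial states form an $r_0$-net of $\gamma(Q)$.

If they do, it returns a policy with $[\hat\pi]_s\le M$ that fits the data exactly. Since $F^t$ is $C_0$-Lipschitz, we have $b_t\le M'C_0r_0\le\eta$. By the claim and Proposition 3.1(a), this case contributes at most $C\epsilon_n$ to $\mathbb E\,\mathsf R_{\rm traj}$.

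Otherwise, which has probability at most $C\exp(-cn)$, it returns the constant policy equal to the last action $\bar u$ of the first demonstration. Every expert action at time $t$ is within $C|\lambda_1|^t$ of $g(0)$. Hence $\|\bar u-u_t^\star\|\le C|\lambda_1|^t$ for $t<H$, and open-loop stability gives $\mathsf R_{\rm traj}\le C$. This case contributes at most $C\exp(-cn)\le C'\epsilon_n$. ∎
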